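# Solving inverse linear programming problems under all symmetric norms at once

Claude

*Autonomous unpublished manuscript*

**Abstract**

An inverse linear programming problem asks for the least change of the cost vector that makes a given feasible solution optimal. Zhang and Liu (J. Comput. Appl. Math. 106 (1999) 345–359) gave one adjustment for the $l_1$ norm and another for the $l_\infty$ norm. We ask how well a single adjustment can serve both norms, and all other symmetric norms too. Suppose that the feasible region lies in the unit cube and the given solution is a 0–1 vector. We prove that if the two norms can be approximated together within a factor $\rho$ for every cost vector, then all symmetric norms can be approximated together within $\mathrm e\rho$. The constant $\mathrm e=2.718\ldots$ is best possible. We also determine the order of the worst factor for inverse flow and shortest path problems with $N$ nodes and $m$ arcs. It is $\min\{\sqrt m,N^{2/3}\}$ without parallel arcs, $\sqrt{N/\log N}$ for a fixed degree bound of at least three, and $N^{1/3}$ for square grids. For $N\times N$ assignments the order is $\sqrt N$, and for spanning trees the supremum is 2.

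*MSC:* 90C05; 90C27; 90C29; 90C35

*Keywords:* Inverse problem; Linear programming; Symmetric norm; Shortest path; Assignment; Minimum spanning tree

## 1. Introduction

In inverse optimization a feasible solution is prescribed, and the costs are to be modified so that it becomes optimal. The modification should be small, but there are many ways to measure it.

Consider an authority that uses tolls and subsidies to make a chosen route the cheapest. Its treasurer may care about the total change, a driver about the largest change on any road, and a regulator about the sum of the ten largest changes. Only one scheme can be introduced. It is therefore useful to know whether one scheme is nearly best under all these measures.

Earlier work on inverse problems fixes the measure in advance. Burton and Toint [5] use the $l_2$ norm. Zhang and Liu [16,17] and Ahuja and Orlin [1] treat linear programs under the $l_1$ and $l_\infty$ norms. Spanning trees are studied in [15], separable convex measures in [10], and weighted bottleneck measures in [3]. Our starting point is [17], where two quite different adjustments appear side by side. For a 0–1 solution, the $l_1$ adjustment is read off from a dual optimal solution and may be concentrated on a few coefficients. The $l_\infty$ adjustment moves many coefficients by a common amount. To our knowledge, the price of reconciling the two has not been studied.

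Simultaneous approximation of norms is well known in scheduling and resource allocation [2,6,11,12]. That literature shows how to compute the best factor for a given instance by linear programming. For a general convex set in $\mathbb R^n$, however, the guarantee is only of order $\sqrt n$. We determine the worst factor, up to an absolute constant, for each individual polytope in the unit cube and each of its 0–1 points. The main result is that the two norms of [17] govern all symmetric norms, with a loss whose best value is exactly $\mathrm e$.

Two ideas come from other fields. The splitting constant in Section 3 is a version for cones of the $K$-closedness of subspaces in interpolation theory [14]. Passing from two norms to all norms is analogous to the $K$-divisibility theorem of that theory [4]. The randomly shifted geometric sequence in Section 4, and the dual weighting that ends the proof in Section 5, follow the analysis of online bidding in [7].

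The rest of the paper is arranged as follows. Section 2 defines the two factors and puts the inverse problem in a conic form. Section 3 treats the $l_1$ and $l_\infty$ norms, and Theorem 3.2 gives a criterion that does not involve the costs. Section 4 passes to all symmetric norms, with Theorem 4.1 as the central result. Section 5 shows that its constant cannot be reduced. Section 6 applies the results to network problems.

Throughout, $\mathbf 1$ is the all-ones vector. Absolute values, positive parts and minima of vectors are taken componentwise.

## 2. Inverse LP problem under several norms

Let $P\subseteq\mathbb R^n$ be a polyhedron, $x^0\in P$ and $c\in\mathbb R^n$. Call $\delta$ an *adjustment* if $x^0$ minimizes $(c+\delta)^{\mathrm T}x$ over $P$. The adjustments form a nonempty polyhedron. Let $d_1$ and $d_\infty$ be the least $l_1$ norm and the least $l_\infty$ norm of an adjustment. A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates.

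We study two factors.

- $\rho(c)$ is the least $R\ge1$ such that some adjustment has $\|\delta\|_1\le Rd_1$ and $\|\delta\|_\infty\le Rd_\infty$.
- $\sigma(c)$ is the least $R\ge1$ such that some adjustment $\delta$ has $\|\delta\|\le R\|\delta'\|$ for every adjustment $\delta'$ and every symmetric norm.

Clearly $\rho(c)\le\sigma(c)$.

Write $\|\delta\|_{[k]}$ for the sum of the $k$ largest components of $|\delta|$. Then

$$\|\delta\|_{[k]}=\min_{t\ge0}\{kt+\|(|\delta|-t\mathbf 1)^+\|_1\},\tag{2.1}$$

and the minimum is attained at the $k$-th largest component. Let $g(k)$ be the least value of $\|\delta\|_{[k]}$ over all adjustments. By Ky Fan's theorem [9], if $\|u\|_{[k]}\le\|v\|_{[k]}$ for all $k$, then $\|u\|\le\|v\|$ for every symmetric norm. Hence $\sigma(c)\le R$ if and only if some adjustment satisfies

$$\|\delta\|_{[k]}\le Rg(k),\qquad k=1,\dots,n.\tag{2.2}$$

By (2.1), the numbers $g(k)$ and an adjustment attaining $\sigma(c)$ can be found by linear programming, as in [6,11]. Our concern is the size of $\sigma(c)$.

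A first bound comes from mixing the two classical solutions. We show in Section 6 that it is attained whenever $n$ is a square.

**Proposition 2.1.** *Let $\delta^1$ and $\delta^\infty$ be optimal adjustments under the $l_1$ and $l_\infty$ norms. Some convex combination of them satisfies (2.2) with $R=(1+\sqrt n)/2$.*

**Proof.** We may assume $n\ge2$ and $d_\infty>0$. Put $a=d_1/d_\infty-1$ and $b=nd_\infty/d_1-1$. Then $a,b\ge0$ and $(1+a)(1+b)=n$. Let $\nu=a/(a+b)$ and $\delta=\nu\delta^\infty+(1-\nu)\delta^1$. We have

$$\|\delta\|_{[k]}\le\nu kd_\infty+(1-\nu)d_1 .$$

The right side is affine in $k$. At $k=1$ and $k=n$ it equals $Rg(k)$, where $R=1+ab/(a+b)$. The sequence $g$ is a minimum of concave sequences and so is concave. Thus (2.2) holds for all $k$. Finally, $ab/(a+b)\le\sqrt{ab}/2\le(\sqrt n-1)/2$. $\square$

We next remove the signs from the problem. For a polyhedral cone $C$ of nonnegative vectors and any vector $w$, let

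$$D(w)=\{\delta\ge0\mid \delta^{\mathrm T}z\ge w^{\mathrm T}z\text{ for all }z\in C\}.$$

Define $d_1(w)$, $d_\infty(w)$, $g(k)$, $\rho(w)$ and $\sigma(w)$ as above, with $D(w)$ as the set of adjustments. Put

$$\rho(C)=\sup_w\rho(w),\qquad\sigma(C)=\sup_w\sigma(w).$$

Both are finite by the proof of Proposition 2.1. This form is used in two cases.

*The 0–1 case.* Let $P\subseteq[0,1]^n$ and let $x^0$ be a 0–1 vector. The main example is the problem of [17, Section 4],

$$\text{(UBLP)}\qquad\text{Min }c^{\mathrm T}x\quad\text{s.t. }Ax=b,\ \ 0\le x\le\mathbf 1 .$$

Put $\varepsilon_j=1-2x_j^0$ and $w_j=-\varepsilon_jc_j$. Let $C$ be generated by the vectors $(\varepsilon_j(x_j-x_j^0))_j$ for $x\in P$. If $\delta$ is an adjustment, then $|\delta|\in D(w)$. If $\delta\in D(w)$, then $(\varepsilon_j\delta_j)_j$ is an adjustment. Therefore

$$\sup_c\rho(c)=\rho(C),\qquad\sup_c\sigma(c)=\sigma(C).\tag{2.3}$$

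*An arbitrary feasible solution.* Let $P=\{x\mid Ax=b,\ 0\le x\le u\}$, where $u_j=\infty$ is allowed. Let $p_j$ be the $j$-th column of $A$. Form a matrix $B$ and a vector $w$ as follows. If $x_j^0<u_j$, include the column $p_j$ with $w$-component $-c_j$. If $x_j^0>0$, include the column $-p_j$ with $w$-component $c_j$. Let $C=\{z\ge0\mid Bz=0\}$.

By Farkas' lemma, $D(w)$ consists of the vectors that dominate $(w+B^{\mathrm T}\pi)^+$ for some $\pi$. By complementary slackness, $x^0$ is optimal for $\bar c$ if and only if some $\pi$ satisfies

$$\bar c_j\ge\pi^{\mathrm T}p_j\ \text{ when }x_j^0<u_j,\qquad \bar c_j\le\pi^{\mathrm T}p_j\ \text{ when }x_j^0>0.$$

For fixed $\pi$, the componentwise least $|\bar c-c|$ has the same nonzero components as $(w+B^{\mathrm T}\pi)^+$. This is the formulation (IBLP) of [17]. It follows that, for every $c$,

$$\sigma(c)=\sigma(w)\le\sigma(C).\tag{2.4}$$

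## 3. The simultaneous solution under $l_1$ and $l_\infty$ norms

Let $Q$ be a nonempty compact convex set of nonnegative vectors. Apply the minimax theorem to $(\delta-w)^{\mathrm T}z$ on $Q\times\{z\in C\mid\|z\|_1\le1\}$. It shows that

$$Q\cap D(w)\ne\emptyset\iff w^{\mathrm T}z\le\max_{\delta\in Q}\delta^{\mathrm T}z\ \text{ for all }z\in C.\tag{3.1}$$

In particular,

$$\begin{aligned}d_1(w)&=\max\{w^{\mathrm T}z\mid z\in C,\ \|z\|_\infty\le1\},\\ d_\infty(w)&=\max\{w^{\mathrm T}z\mid z\in C,\ \|z\|_1\le1\}.\end{aligned}\tag{3.2}$$

Define the *excess* of $z\ge0$ by $\operatorname{ex}(z)=\|(z-\mathbf 1)^+\|_1$. For every $\delta$,

$$|\delta|^{\mathrm T}z\le\|\delta\|_1+\|\delta\|_\infty\operatorname{ex}(z).\tag{3.3}$$

**Lemma 3.1.** *Let $R\ge1$. Then $\rho(w)\le R$ if and only if*

$$w^{\mathrm T}z\le R\,\bigl(d_1(w)+d_\infty(w)\operatorname{ex}(z)\bigr)\quad\text{for all }z\in C.$$

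**Proof.** Let $Q=\{\delta\ge0\mid\|\delta\|_1\le Rd_1,\ \|\delta\|_\infty\le Rd_\infty\}$. By LP duality,

$$\max_{\delta\in Q}\delta^{\mathrm T}z=R\min_{\theta\ge0}\{\theta d_1+d_\infty\|(z-\theta\mathbf 1)^+\|_1\}=R\inf_{\theta>0}\theta\bigl(d_1+d_\infty\operatorname{ex}(z/\theta)\bigr).$$

Since $C$ is a cone, the claim follows from (3.1). $\square$

Define the *splitting constant* $\kappa(C)$ as the infimum of all $R\ge1$ such that every $z\in C$ can be written as

$$z=y+y',\qquad y,y'\in C,\qquad\|y\|_\infty\le R,\qquad\|y'\|_1\le R\operatorname{ex}(z).\tag{3.4}$$

Without the condition $y,y'\in C$, truncation at height 1 would give $R=1$. So $\kappa(C)$ measures the difficulty of truncating within the cone.

**Theorem 3.2.** *For every polyhedral cone $C$ of nonnegative vectors, $\rho(C)\le\kappa(C)\le2\rho(C)$.*

**Proof.** If (3.4) holds, then (3.2) gives

$$w^{\mathrm T}z\le d_1\|y\|_\infty+d_\infty\|y'\|_1\le R(d_1+d_\infty\operatorname{ex}(z)).$$

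Lemma 3.1 yields the first inequality.

For the second, fix $z\in C$ and put $X=\operatorname{ex}(z)$ and $\rho=\rho(C)$. If $X=0$, take $y=z$. Otherwise define

$$\varphi(v)=\min\{X\|y\|_\infty+\|y'\|_1\mid v=y+y',\ y,y'\in C\},\qquad v\in C.$$

This function is polyhedral, convex and positively homogeneous. It therefore has a subgradient $w$ at $z$, with $w^{\mathrm T}z=\varphi(z)$ and $w^{\mathrm T}v\le\varphi(v)$ on $C$. As $\varphi(v)\le\min\{X\|v\|_\infty,\|v\|_1\}$, we get $d_1(w)\le X$ and $d_\infty(w)\le1$.

Choose $\delta\in D(w)$ with $\|\delta\|_1\le\rho X$ and $\|\delta\|_\infty\le\rho$. By (3.3), $\varphi(z)\le\delta^{\mathrm T}z\le2\rho X$. A pair $y,y'$ attaining $\varphi(z)$ then satisfies (3.4) with $R=2\rho$. $\square$

## 4. The simultaneous solution under all symmetric norms

For a single cost vector, $\rho(c)$ does not control $\sigma(c)$; see Example 6.2. To bound $\sigma(c)$ we shall solve the two-norm problem for a sequence of other cost vectors and add the solutions.

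**Theorem 4.1.** *For every polyhedral cone $C$ of nonnegative vectors,*

$$\tfrac12\kappa(C)\le\rho(C)\le\sigma(C)\le\mathrm e\,\rho(C)\le\mathrm e\,\kappa(C).$$

*In particular, if $P\subseteq[0,1]^n$ and $x^0$ is a 0–1 vector, then*

$$\sup_c\sigma(c)\le\mathrm e\,\sup_c\rho(c).$$

**Proof.** By Theorem 3.2 and (2.3), it remains to show that $\sigma(w)\le\mathrm e\rho$ for each $w$, where $\rho=\rho(C)$. We may assume that $\tau_0=d_\infty(w)$ is positive. For $\tau\ge0$ put

$$h(\tau)=d_1(w-\tau\mathbf 1).$$

By (3.2), $h$ is continuous and nonincreasing, and $h(\tau)=0$ exactly when $\tau\ge\tau_0$.

We first show that for each $k$ there is $t_k\in[0,\tau_0]$ with

$$kt_k+h(t_k)\le g(k).\tag{4.1}$$

Let $\delta\in D(w)$ attain $g(k)$, and let $t$ be its $k$-th largest component. Since $C$ is nonnegative, $(\delta-t\mathbf 1)^+\in D(w-t\mathbf 1)$. So (2.1) gives $kt+h(t)\le g(k)$, and we may take $t_k=\min\{t,\tau_0\}$.

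Choose $\eta>0$ such that $\mathrm e\eta\le h(t_k)$ whenever $h(t_k)>0$. For a parameter $\xi\in[0,1)$, construct an adjustment as follows.

*Step* 1. For $i=1,2,\dots$ put

$$b_i=\eta\,\mathrm e^{\,i-1+\xi},\qquad\tau_i=\min\{\tau\ge0\mid h(\tau)\le b_i\}.$$

Stop at the first index $I$ with $\tau_I=0$. Note that $\tau_0\ge\tau_1\ge\dots\ge\tau_I$.

*Step* 2. For $i=1,\dots,I$ put $w^i=w-\tau_i\mathbf 1-(\delta^1+\dots+\delta^{i-1})$. Choose $\delta^i\in D(w^i)$ with

$$\|\delta^i\|_1\le\rho\,d_1(w^i),\qquad\|\delta^i\|_\infty\le\rho\,d_\infty(w^i).$$

*Step* 3. Put $\delta(\xi)=\delta^1+\dots+\delta^I$.

For $0\le i\le I$ we have

$$\tau_i\mathbf 1+\delta^1+\dots+\delta^i\in D(w).\tag{4.2}$$

This follows from (3.2) when $i=0$, and from $\delta^i\in D(w^i)$ when $i\ge1$. Taking $i=I$ shows that $\delta(\xi)\in D(w)$.

Relation (4.2) for $i-1$ says that $(\tau_{i-1}-\tau_i)\mathbf 1\in D(w^i)$. Also $w^i\le w-\tau_i\mathbf 1$, so $d_1(w^i)\le h(\tau_i)\le b_i$. Hence

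$$\|\delta^i\|_1\le\rho b_i,\qquad\|\delta^i\|_\infty\le\rho(\tau_{i-1}-\tau_i).\tag{4.3}$$

Now fix $k$. If $h(t_k)=0$, then $t_k=\tau_0$. Summing the second bounds in (4.3) gives $\|\delta(\xi)\|_{[k]}\le u_k(\xi):=\rho kt_k$.

If $h(t_k)>0$, let $j$ be the least index with $b_j\ge h(t_k)$. Then $2\le j\le I$ and $\tau_j\le t_k$. Use the first bound in (4.3) for $i\le j$ and the second for $i>j$. This gives

$$\|\delta(\xi)\|_{[k]}\le\rho\,(b_1+\dots+b_j+k\tau_j)\le u_k(\xi):=\rho\Bigl(\frac{\mathrm e}{\mathrm e-1}\,b_j+kt_k\Bigr).$$

Let $\xi$ be uniformly distributed. Then $\ln(b_j/h(t_k))$ is uniform on $[0,1)$, so the mean of $b_j$ is $(\mathrm e-1)h(t_k)$.

In both cases, (4.1) yields

$$\int_0^1u_k(\xi)\,d\xi=\rho\,\bigl(\mathrm e\,h(t_k)+kt_k\bigr)\le\mathrm e\rho\,g(k).$$

Consider the set of vectors $(u_k)$ for which some $\delta\in D(w)$ has $\|\delta\|_{[k]}\le u_k$ for all $k$. It is the projection of a polyhedron, so it is closed and convex. It contains $(u_k(\xi))$ for every $\xi$, and hence contains the mean of these vectors. Thus (2.2) holds with $R=\mathrm e\rho$. $\square$

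## 5. The sharpness of the constant

The factor $\mathrm e$ is needed even for problems of the form (UBLP).

**Theorem 5.1.** *For every $\epsilon>0$ there is a problem (UBLP) with the feasible solution $x^0=0$ such that*

$$\sup_c\sigma(c)\ge(\mathrm e-\epsilon)\sup_c\rho(c).$$

**Proof.** Fix an integer $q\ge2$. Let $R\ge2q^3$ be an integer, and put $s_i=R^{3i}$. Asymptotic notation in this proof refers to $R\to\infty$ with $q$ fixed.

The coordinates consist of $q$ single coordinates $H_1,\dots,H_q$ and of disjoint blocks $O_{ij}$, $1\le i\le j\le q$, with $|O_{ij}|=s_i$. For $l=1,\dots,q$, define the vector $z^l$ to have the value

$$\frac1{j+1}\ \text{ at }H_j\text{ for }j\ge l,\qquad\frac1{R(j+1)}\ \text{ throughout }O_{ij}\text{ for }i\le l\le j,$$

and the value 0 elsewhere. Then

$$\|z^l\|_1\le\frac q2+\frac{q^2s_l}{2R}\le\frac{q^2s_l}R.\tag{5.1}$$

Let $A$ be a matrix whose kernel is the span of these vectors, and let $b=0$. Only $z^l$ is nonzero on $O_{ll}$. So the vectors are linearly independent, and they generate the cone $C=\{z\ge0\mid Az=0\}$ that belongs to $x^0=0$. Writing $\omega_l=w^{\mathrm T}z^l$, we have

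$$D(w)=\{\delta\ge0\mid\delta^{\mathrm T}z^l\ge\omega_l,\ l=1,\dots,q\},$$

and the numbers $\omega_l$ can be prescribed freely. By the *mass* of $\delta$ on a set of coordinates we mean the sum of those components.

We first prove that

$$\rho(C)\le R+2q^4.\tag{5.2}$$

Take any $w$ with $d_\infty>0$. Moving mass from $O_{ij}$ to $H_j$ decreases no product $\delta^{\mathrm T}z^l$. Hence some $l_1$-optimal vector is supported on $H_1,\dots,H_q$. Let its values be $y_1,\dots,y_q$, with sum $d_1$. Let $i$ be the least index with $s_id_\infty\ge d_1$, or $i=q+1$ if there is none. We build $\delta$ from two parts with disjoint supports.

For each $j\ge i$, spread the mass $Ry_j$ evenly over $O_{ij}$. For $l\ge i$ this contributes $\sum_{j\ge l}y_j/(j+1)\ge\omega_l$ to $\delta^{\mathrm T}z^l$. The total mass is at most $Rd_1$, and each component is at most $Rd_1/s_i\le Rd_\infty$.

For each $l<i$, spread the mass $R(l+1)\omega_l^+$ evenly over $O_{ll}$. This satisfies constraint $l$. Since $\omega_l\le d_\infty\|z^l\|_1$, inequality (5.1) bounds this mass by $2q^3s_ld_\infty<2q^3d_1$. Each component is at most $2q^3d_\infty\le Rd_\infty$. This proves (5.2).

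Next choose $w$ with $\omega_1=\dots=\omega_q=1$, and put $\sigma=\sigma(w)$. By Theorem 4.1 and (5.2), $\sigma=O(R)$. We need upper bounds on some values of $g$.

Spreading the mass $R(p+1)$ evenly over $O_{pp}$ for every $p$ gives a member of $D(w)$. Hence

$$g(q)=O(R^{-2}).\tag{5.3}$$

Let $k_l\le q^2s_l$ be the number of coordinates in all blocks $O_{ij}$ with $i\le l$. Put the mass $l+1$ on $H_l$, and spread $R(p+1)$ evenly over $O_{pp}$ for each $p>l$. This also gives a member of $D(w)$. Hence

$$g(k_l)\le l+1+\frac{k_lR(q+1)}{s_{l+1}}=l+1+O(R^{-2}).\tag{5.4}$$

Let $\delta\in D(w)$ satisfy $\|\delta\|_{[k]}\le\sigma g(k)$ for all $k$. Let $m_{ij}$ be its mass on $O_{ij}$, and put $M_l=\sum_{i\le l}\sum_{j\ge i}m_{ij}$. By (5.3), the mass of $\delta$ on $H_1,\dots,H_q$ is $o(1)$. Feasibility and (5.4) therefore give, for every $l$,

$$\sum_{i\le l\le j}\frac{m_{ij}}{j+1}\ge(1-o(1))R,\qquad M_l\le\sigma\,(l+1+o(1)).\tag{5.5}$$

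Multiply the first inequality by $\ln((l+1)/l)$ and sum over $l$. Since $\ln u\le u/\mathrm e$, we obtain

$$(1-o(1))R\ln(q+1)\le\sum_{i\le j}\frac{m_{ij}}{j+1}\ln\frac{j+1}i\le\frac1{\mathrm e}\sum_{i\le j}\frac{m_{ij}}i .$$

Summation by parts and the second inequality in (5.5) give

$$\sum_{i\le j}\frac{m_{ij}}i=\sum_{l<q}\frac{M_l}{l(l+1)}+\frac{M_q}q\le\sigma\,(2+\ln q+o(1)).$$

Together with (5.2), this shows that

$$\liminf_{R\to\infty}\frac{\sigma(C)}{\rho(C)}\ge\frac{\mathrm e\ln(q+1)}{2+\ln q}.$$

The right side tends to $\mathrm e$ as $q\to\infty$. The theorem follows from (2.3). $\square$

## 6. Some applications to inverse network optimization

We start with minimum cost flow problems on directed networks without loops. They include the LP for the shortest path from $s$ to $t$, with or without the bounds $x\le\mathbf 1$. All our lower bounds for flows come from the following construction, which is valid for both versions of that LP.

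**Lemma 6.1.** *Let $a=(s,t)$ be an arc. Let $H$ be a set of other arcs in which every $s$–$t$ path has at least $L$ arcs. Take $F\ge1$ such paths $Q_1,\dots,Q_F$, and let $z$ be the sum of the incidence vectors of the sets $Q_i\cup\{a\}$. Give length 0 to the arcs of $H$ and length 1 to all others. If $x^0$ is the one-arc path $a$, then*

$$\rho(c)\ge\frac F{1+\operatorname{ex}(z)/(L+1)}.$$

**Proof.** Lowering the length of $a$ to 0 shows that $d_1\le1$. Lowering it by $1/(L+1)$, and raising each arc of $H$ by that amount, shows that $d_\infty\le1/(L+1)$. For any adjustment $\delta$, the sum of $|\delta_j|$ over $Q_i\cup\{a\}$ is at least 1. Thus $F\le|\delta|^{\mathrm T}z$, and (3.3) completes the proof. $\square$

**Example 6.2.** Let $r\ge2$, and let the network consist of $a$ and $r+1$ internally disjoint $s$–$t$ paths of $r-1$ arcs each. It has $n=r^2$ arcs, and $\operatorname{ex}(z)=r$. By Lemma 6.1 and Proposition 2.1,

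$$\rho(c)=\sigma(c)=(1+\sqrt n)/2.$$

Now take the product of $r$ copies of this LP. Add one variable in $[0,1]$, with cost 1 and prescribed value 1. Lowering all $r+1$ unit costs to 0 is optimal under both the $l_1$ and $l_\infty$ norms, so $\rho(c)=1$. On the other hand, $d_1=r+1$ and $g(r)\le2$. Summing the inequality $F\le|\delta|^{\mathrm T}z$ over the copies gives

$$r(r+1)\le\|\delta\|_1+r\|\delta\|_{[r]}$$

for every adjustment. Hence $\sigma(c)\ge r/3$. The suprema over $c$ in Theorem 4.1 therefore cannot be dropped.

For upper bounds we use (2.4). In a flow problem, $C$ is the cone of nonnegative circulations in the residual network of $x^0$. All circulations below are nonnegative.

**Lemma 6.3.** *Let $C$ be the cone of circulations of a network.*

(i) *Let $R\ge1$. Suppose that for every $z\in C$ with $\|z\|_\infty>R$ there is $y\in C$ with $y\le z$ and $1\le\|y\|_1\le R\operatorname{ex}(y)$. Then $\kappa(C)\le R$.*

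(ii) *Let $R\ge4$, and let the network have at most $R^2\ell$ arcs. Suppose that for each arc there are node sets $S_1\subseteq\dots\subseteq S_\ell$ containing both its ends, with the following properties. The sets of arcs leaving $S_1,\dots,S_\ell$ are pairwise disjoint and have at most $R/4$ members each. At most $R^2$ arcs have both ends in $S_\ell$. Then $\kappa(C)\le4R+1$.*

**Proof.** (i) Subtract such circulations from $z$ until no component exceeds $R$. This takes finitely many steps. The function $(u-1)^+$ is nondecreasing and superadditive for $u\ge0$. So the excesses of the subtracted circulations add up to at most $\operatorname{ex}(z)$. Their sum has $l_1$ norm at most $R\operatorname{ex}(z)$, which gives (3.4).

(ii) Let $z_a>R$. Decompose $z$ into weighted cycles and keep those through $a$. Divide these into the cycles that stay in $S_\ell$ and the cycles that leave it. One class has total weight at least $R/2$. Let $y$ be its sum.

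For the first class, $\operatorname{ex}(y)\ge R/2-1\ge R/4$ and $\|y\|_1\le R^2+\operatorname{ex}(y)$. For the second class, $y$ sends at least $R/2$ out of each $S_i$. Hence $\operatorname{ex}(y)\ge\ell R/4$, while $\|y\|_1\le R^2\ell+\operatorname{ex}(y)$. In both cases $1\le\|y\|_1\le(4R+1)\operatorname{ex}(y)$, and (i) applies. $\square$

**Theorem 6.4.** *In each class of networks below, take the supremum of $\rho(c)$, or of $\sigma(c)$, over all minimum cost flow problems, feasible flows $x^0$ and costs $c$. Both suprema have the following order.*

(a) *For networks with at most $N$ nodes, at most $m$ arcs and no parallel arcs: $\Theta(\min\{\sqrt m,N^{2/3}\})$. Opposite arcs are allowed.*

(b) *For networks with at most $N$ nodes, each incident with at most $\Delta$ arcs, where $\Delta\ge3$ is fixed: $\Theta(\sqrt{N/\log N})$.*

(c) *For the square grid with $N$ nodes and arcs in both directions: $\Theta(N^{1/3})$.*

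*The lower bounds hold already for shortest path problems with lengths 0 and 1.*

**Proof.** By (2.4) and Theorem 4.1, $\rho(c)\le\sigma(c)\le\mathrm e\,\kappa(C)$.

(a) Proposition 2.1 gives the bound $O(\sqrt m)$. We show that $\kappa(C)\le R:=2N^{2/3}+2$. The count of arcs in an acyclic flow that we use is known from maximum flow algorithms; see [13].

Let $z\in C$ and $z_a>R$. Delete $a$, scale the remaining flow down, and cancel its cycles. This gives an acyclic flow $f\le z$ of value $R$ from the head of $a$ to its tail. Let $y\le z$ be the circulation obtained by adding $R$ units on $a$.

Number the nodes in a topological order for $f$. Call the difference between the numbers of an arc's ends its *span*. At most $R$ units cross each gap between consecutive nodes. Hence $\sum_jf_j\operatorname{span}(j)\le RN$, and the arcs of span greater than $\lambda$ carry at most $RN/\lambda$ in total.

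The residual network has at most two arcs for each ordered pair of nodes. So $f$ uses at most $2N\lambda$ arcs of span at most $\lambda$, and they carry at most $2N\lambda+\operatorname{ex}(f)$ in total. Take $\lambda=\sqrt{R/2}$. Since $\operatorname{ex}(y)=\operatorname{ex}(f)+R-1$, we get

$$\|y\|_1\le2N\sqrt{2R}+1+\operatorname{ex}(y).$$

Our choice of $R$ gives $2N\sqrt{2R}=(R-2)^{3/2}\sqrt R\le R(R-2)$. Therefore

$$\|y\|_1\le(R-1)^2+\operatorname{ex}(y)\le R\operatorname{ex}(y),$$

and Lemma 6.3(i) applies.

For the lower bound we use a dense layered network, of the kind familiar from the analysis of blocking flows [8]. Let $W\ge3$. Take $W^2$ layers of $W$ nodes, with all arcs from each layer to the next. Join $s$ to every node of the first layer and every node of the last layer to $t$. These arcs form $H$. With $a=(s,t)$ added, there are $W^3+2$ nodes and at most $W^4$ arcs.

For each pair $(p,p')\in\{1,\dots,W\}^2$, take the path through node $p$ of every odd layer and node $p'$ of every even layer. These $W^2$ paths share no arc between layers. So $\operatorname{ex}(z)\le3W^2$, and we may take $L=W^2$. Lemma 6.1 gives $\rho(c)\ge W^2/4$. Now choose $W$ as large as $N$ and $m$ permit. If $W=3$ does not fit, the bound $\rho(c)\ge1$ suffices.

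(b) At most $\Delta$ residual arcs leave each node. Let $S_i$ be the set of nodes at directed residual distance at most $i$ from the tail of the given arc. The sets of arcs leaving the $S_i$ are disjoint. Put

$$\ell=\lfloor\tfrac13\log_\Delta N\rfloor,\qquad R=\sqrt{\Delta N/\ell}.$$

At most $\Delta^{\ell+2}\le\Delta^2N^{1/3}$ arcs have their tail in $S_\ell$, and this is at most $R/4$ for large $N$. There are at most $\Delta N=R^2\ell$ residual arcs. Lemma 6.3(ii) gives the upper bound.

For the lower bound let $F=2^q$. Take a complete binary tree of depth $q$ directed away from $s$, and another directed towards $t$. Join their leaves in pairs by $F$ disjoint paths of $qF$ arcs each. With $a$ added, every node meets at most three arcs, and there are at most $4F+qF^2$ nodes. The $F$ paths from $s$ to $t$ give $\operatorname{ex}(z)\le(2q+1)F$, and we may take $L=qF$. Hence $\rho(c)\ge F/4$. The largest admissible $F$ has order $\sqrt{N/\log N}$.

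(c) Let $S_i$ consist of the nodes in the square of side $2i+1$ centred at the tail of the given arc. Put $\ell=\lceil N^{1/3}\rceil$ and $R=96\ell$. For $i\le\ell$, at most $8(2i+1)\le R/4$ residual arcs leave $S_i$, and these sets of arcs are disjoint. At most $8(2\ell+1)^2\le R^2$ arcs lie inside $S_\ell$. There are at most $8N\le R^2\ell$ arcs in all. So Lemma 6.3(ii) applies.

For the lower bound, let $q$ be the largest even integer with $q^6\le N$. We may assume $q\ge6$. Put $F=q^2$, and divide a subgrid of side $q^3$ into a $q\times q$ array of $F\times F$ blocks. List the blocks as $B_1,\dots,B_F$ along a Hamiltonian cycle of the array that runs down the first column and winds back through the rows. This cycle has $2q$ turns.

Let $a=(s,t)$ be an arc from $B_1$ to $B_F$. Let $H$ consist of the arcs inside the blocks and the arcs from $B_i$ to $B_{i+1}$ for $i<F$. An $s$–$t$ path in $H$ crosses at least $q^2-2q-2\ge F/2$ blocks from one side to the opposite side. So we may take $L=F^2/2$.

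In each intermediate block, $F$ disjoint paths join the entry side to the exit side. They are parallel lines if the sides are opposite, and nested L-shapes otherwise. Link these paths together, and connect them to $s$ and to $t$ within the end blocks by paths of at most $2F$ arcs. Then $\operatorname{ex}(z)\le F+4F^2\le5F^2$. Lemma 6.1 gives $\rho(c)\ge F/11$, which has order $N^{1/3}$. $\square$

The assignment problem has a dense network, but it behaves better than part (a) suggests.

**Theorem 6.5.** *Let $P\subseteq[0,1]^n$, let $x^0\in P$ be a 0–1 vector, and suppose that $\sum_jx_j=N\ge2$ on $P$. Then, for every $c$,*

$$\rho(c)\le1+\sqrt{N/2},\qquad\sigma(c)\le\mathrm e\,(1+\sqrt{N/2}).$$

*For the $N\times N$ assignment problem, $\sup_c\rho(c)=\sqrt{N/2}+O(1)$ and $\sup_c\sigma(c)=\Theta(\sqrt N)$.*

**Proof.** Use the cone of the 0–1 case. Let $z\in C$ and $X=\operatorname{ex}(z)$. Half of the sum of $z$ lies on the $N$ coordinates where $x_j^0=1$. Hence $\|z\|_1\le2(N+X)$. Also $\|z\|_\infty\le1+X$.

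The inequality in Lemma 3.1 is immediate if $X=0$ or $w^{\mathrm T}z\le0$. Otherwise (3.2) gives

$$\frac{d_1+Xd_\infty}{w^{\mathrm T}z}\ge\frac1{2+X}+\frac X{2(N+X)}=\frac12\Bigl(\frac1{1+X/2}+\frac1{1+N/X}\Bigr)\ge\frac1{1+\sqrt{N/2}}.$$

The last step uses $\frac1{1+u}+\frac1{1+v}\ge\frac2{1+\sqrt{uv}}$, which holds for $u,v>0$ with $uv\ge1$. Lemma 3.1 and Theorem 4.1 give the upper bounds.

For the lower bound, index rows and columns by $0,\dots,N-1$, where $N\ge3$, and let $x^0$ be the identity assignment. Put $\ell=\lfloor\sqrt{(N-1)/2}\rfloor$. Choose $2\ell$ directed cycles on the indices, each of length $\ell+1$, that meet only in the index 0. Give cost 0 to the entries on these cycles and to all diagonal entries except $(0,0)$. Give cost 1 to every other entry.

Then $d_1\le1$. The chosen cycles are the only cyclic reassignments that improve $x^0$, and each gains 1. So lowering all diagonal entries and raising all other entries by $1/(2\ell+2)$ makes $x^0$ optimal. Thus $d_\infty\le1/(2\ell+2)$.

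The sets of entries changed by these reassignments have only $(0,0)$ in common. Every adjustment therefore satisfies

$$2\ell\le\|\delta\|_1+(2\ell-1)\|\delta\|_\infty .$$

It follows that $\rho(c)\ge\ell$. $\square$

For the remaining problem considered in [17], the factor is bounded.

**Theorem 6.6.** *In the inverse minimum spanning tree problem, every $l_1$-optimal adjustment is within a factor 2 of optimal under every symmetric norm. Over all instances, the suprema of $\rho(c)$ and $\sigma(c)$ both equal 2.*

**Proof.** As in [17], tree edges need only be lowered and other edges need only be raised. The magnitudes $\delta\ge0$ are feasible if and only if

$$\delta_f+\delta_j\ge c_f-c_j$$

for every nontree edge $j$ and every tree edge $f$ on its fundamental cycle.

Let $\delta$ be $l_1$-optimal, let $\delta'$ be feasible, and let $t\ge0$. The vector

$$\min\{\delta,2t\mathbf 1\}+(\delta'-t\mathbf 1)^+$$

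is feasible. Indeed, in a constraint with right side $\gamma$, its first term contributes at least $\min\{\gamma,2t\}$ and its second at least $(\gamma-2t)^+$. The optimality of $\delta$ now gives

$$\|(\delta-2t\mathbf 1)^+\|_1\le\|(\delta'-t\mathbf 1)^+\|_1 .$$

Take $t$ to be the $k$-th largest component of $\delta'$. By (2.1), $\|\delta\|_{[k]}\le2\|\delta'\|_{[k]}$. Ky Fan's theorem gives the first claim.

For the second, take a tree edge $st$ of cost 1. For $i=1,\dots,F$ add a node $v_i$, a tree edge $sv_i$ and a nontree edge $v_it$, both of cost 0. Then $d_1\le1$ and $d_\infty\le\frac12$. Every adjustment has $|\delta_{st}|+|\delta_{v_it}|\ge1$ for all $i$, so $F\le\|\delta\|_1+(F-1)\|\delta\|_\infty$. Hence $\rho(c)\ge2F/(F+1)$, which tends to 2. $\square$
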